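\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\def\RR{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\X{{\mathcal X}}
\def\Cons{{\mathcal C}}
\def\Pol{{\mathcal P}}
\def\Mgf{{\mathcal G}}
\def\Rb{\overline{\RR}}
\DeclareMathOperator{\esssup}{ess\,sup}
\DeclareMathOperator{\essinf}{ess\,inf}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Additive consistency of risk measures\\ on a bounded range of travel times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
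We study law invariant risk measures that are defined, and additive consistent, only for
nonnegative travel times below a fixed horizon $M$. They need not be mixtures of entropic risk
measures. We prove that on travel times below $M/3$ each of them is, in a unique way, a mixture of
entropic risk measures whose index of risk aversion is averaged over a complex segment
$[\beta-3\pi i/M,\beta+3\pi i/M]$. Conversely, every such mixture is an additive consistent risk
measure below $M/3$. The factor $3$ is best possible. It follows that one ordinary entropic mixture
approximates the risk measure within $9w^3/M^2$ on every prospect whose range has length $w$, and
this order is optimal. The theorem of Mu, Pomatto, Strack and Tamuz is the limit $M\to\infty$.
\end{abstract}

\section{Introduction}

A driver who prefers one road to another should not change her mind because both roads are followed
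by the same independent delay. Cominetti and Torrico \cite{CT} called this requirement
\emph{additive consistency}, and observed that with independent link times it turns risk-averse
routing into a shortest path problem. Their main theorem states that the only rank-dependent expected
utilities with this property are the entropic risk measures
$\rho^{ent}_\beta(X)=\frac1\beta\ln\EE(e^{\beta X})$. Mu, Pomatto, Strack and Tamuz \cite{MPST}
later removed the assumption on the functional form. They proved that every law invariant and
additive consistent risk measure on $L^\infty$ is an \emph{entropic mixture}
\begin{equation}\label{mix}
\rho^{ent}_\mu(X)=\int_{\Rb}\rho^{ent}_\beta(X)\,d\mu(\beta),
\end{equation}
where $\mu$ is a probability measure on $\Rb=[-\infty,\infty]$, and the indices
$\beta=-\infty,0,\infty$ stand for the essential infimum, the mean and the essential supremum.

Both theorems ask for consistency among travel times of every magnitude. Cominetti and Torrico point
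out this limitation at the end of their paper, and mention uniformly bounded nonnegative variables
as a more realistic domain. The proof of \eqref{mix} in \cite{MPST} is not available there, since it
adds independent risks whose size cannot be bounded in advance.

In fact the conclusion itself fails. Let $X$ take the values $1,3$ with probabilities
$\frac34,\frac14$, and let $Y$ take the values $0,2$ with probabilities $\frac14,\frac34$. Then
\begin{equation}\label{cube}
\EE(e^{\beta X})-\EE(e^{\beta Y})=\tfrac14(e^\beta-1)^3,
\end{equation}
so that every entropic mixture finds $Y$ at least as good as $X$. Now fix a horizon $M>3$, as large
as we please, and put
\begin{equation}\label{skew}
\rho^{sk}(Z)=\EE(Z)-\frac{1}{3M^2}\,\EE\big((Z-\EE Z)^3\big).
\end{equation}
This is a monotone and additive consistent risk measure on travel times below $M$
(see \S\ref{examples}), and it strictly prefers $X$ to $Y$. We are thus led to ask what replaces
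\eqref{mix} under a finite horizon, and how large the deviation from \eqref{mix} can be.

\medskip
{\sc Our contribution:} We answer both questions for law invariant risk measures, with no assumption
of convexity, smoothness or functional form. The main result, Theorem \ref{main}, states that
consistency below $3T$ forces an exact and unique representation below $T$. It has the form
\eqref{mix}, with $\rho^{ent}_\beta$ replaced by the average of $\rho^{ent}_{z}$ over the complex
segment joining $\beta-i\pi/T$ to $\beta+i\pi/T$. All these mixtures are consistent below $T$
(Proposition \ref{converse}), and the factor $3$ cannot be lowered (Theorem \ref{three}). We deduce
that the distance to an ordinary entropic mixture is at most $9w^3/M^2$ on prospects of width $w$,
which is optimal up to the constant (Theorem \ref{distance}). Letting $M\to\infty$ recovers
\eqref{mix}, which our proofs do not use. Finally, a small adaptation of the argument in \cite{CT}
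shows that for rank-dependent expected utilities any positive horizon already singles out the
entropic risk measures (Theorem \ref{rdu}).

\medskip
{\sc Structure of the paper:} In \S\ref{riskmeasures} we state the postulates under a bounded
horizon and introduce the measures with complex index. In \S\ref{characterization} we treat lattice
prospects (\S\ref{lattice}), the general representation (\S\ref{general}), its sharpness
(\S\ref{sharp}), the distance to entropic mixtures (\S\ref{dist}) and rank-dependent utilities
(\S\ref{rank}). A remark on routing is made in \S\ref{routing}, and \S\ref{related} reviews related
work.

\section{Risk measures and consistency under a bounded horizon}\label{riskmeasures}

Let $(\Omega,\mathcal F,\PP)$ be an atomless probability space. For $0<M\le\infty$ we consider the
prospects
$$\X_M=\{X\in L^\infty:\ X\ge0,\ \esssup X<M\},$$
which we regard as costs. The \emph{width} of $X$ is $w(X)=\esssup X-\essinf X$, and $\perp$ denotes
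independence. All measures on the compact space $\Rb$ are Borel measures.

\begin{definition}
We denote by $\Cons_M$ the class of maps $\rho:\X_M\to\RR$ that satisfy the following postulates
whenever all the arguments of $\rho$ belong to $\X_M$:
\begin{itemize}
\item {\sc normalization:} $\rho(0)=0$,
\item {\sc monotonicity:} $X\le Y$ a.s.\ implies $\rho(X)\le\rho(Y)$,
\item {\sc translation invariance:} $\rho(X+m)=\rho(X)+m$ for constant $m$,
\item {\sc law invariance:} $\rho(X)$ depends only on the law of $X$,
\item {\sc additive consistency:} $\rho(X)\le\rho(Y)$ and $Z\perp(X,Y)$, with $Z\in\X_M$, imply
$\rho(X+Z)\le\rho(Y+Z)$.
\end{itemize}
\end{definition}

Since the space is atomless, any two laws can be realized independently, and also as quantile
functions of one uniform variable. In particular each $\rho\in\Cons_M$ is monotone for first-order
stochastic dominance. The last assertion of the next lemma is \cite[Lemma 2.1]{CT}, for which we only
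have to check that the horizon is respected.

\begin{lemma}\label{basic}
If $\rho:\X_M\to\RR$ satisfies the first four postulates, then $\essinf X\le\rho(X)\le\esssup X$
and $|\rho(X)-\rho(Y)|\le\|X-Y\|_\infty$. Moreover, $\rho\in\Cons_M$ if and only if $\rho$ is
\emph{additive}, that is, $\rho(X+Z)=\rho(X)+\rho(Z)$ whenever $X\perp Z$ and $X,Z,X+Z\in\X_M$.
\end{lemma}

\begin{proof}
The first bounds follow from monotonicity and $\rho(m)=m$. Let $\delta=\|X-Y\|_\infty$. If
$X+\delta$ and $Y+\delta$ lie in $\X_M$, the Lipschitz bound follows from $X\le Y+\delta$ and
$Y\le X+\delta$. In general we apply this to sufficiently short pieces of the segment $[X,Y]$.

Additivity clearly implies consistency. For the converse take $m=\rho(X)$. By independence
$m+\esssup Z\le\esssup(X+Z)<M$. As $\rho(X)=\rho(m)$, consistency gives
$\rho(X+Z)=\rho(m+Z)=m+\rho(Z)$.
\end{proof}

\subsection{Examples and counterexamples}\label{examples}

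The entropic mixtures \eqref{mix} belong to every $\Cons_M$. For finite $M$ the map $\rho^{sk}$ in
\eqref{skew} also belongs to $\Cons_M$. It is additive because the third central moment is a
cumulant. It is monotone because $\X_M$ is convex and its derivative at $Z\in\X_M$ in a direction
$H\ge0$ is
$$\EE\Big(\Big[1-\frac{(Z-\EE Z)^2-\operatorname{Var}(Z)}{M^2}\Big]H\Big)\ge0.$$
The variables $X,Y$ of the Introduction have the same mean, and third central moments $\frac34$ and
$-\frac34$. Together with \eqref{cube} this gives, for $0<\varepsilon<M/3$ and every $\mu$,
\begin{equation}\label{gap}
\rho^{sk}(\varepsilon Y)-\rho^{sk}(\varepsilon X)=\frac{\varepsilon^3}{2M^2},
\qquad \rho^{ent}_\mu(\varepsilon Y)-\rho^{ent}_\mu(\varepsilon X)\le0 .
\end{equation}
Hence $\rho^{sk}$ is not an entropic mixture, even on arbitrarily small prospects.

\subsection{Entropic risk measures with a complex index}\label{complex}

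Fix $0<T<\infty$ and $X\in\X_T$. For $|\im z|\le\pi/T$ the values of $e^{zX}$ lie in a closed sector
of opening less than $\pi$, one of whose sides is the positive real axis. Thus
$\EE(e^{zX})\notin(-\infty,0]$, and with the principal logarithm
$$\rho^{ent}_z(X)=\tfrac1z\Log\EE(e^{zX})$$
is holomorphic on a neighborhood of this strip, the singularity at $0$ being removable.

\begin{definition}
The \emph{smeared entropic risk measure} of index $\beta\in\RR$ is
$$\rho_{\beta,T}(X)=\frac{T}{2\pi}\int_{-\pi/T}^{\pi/T}\rho^{ent}_{\beta+iy}(X)\,dy,\qquad X\in\X_T.$$
We also set $\rho_{-\infty,T}=\essinf$ and $\rho_{\infty,T}=\esssup$.
\end{definition}

These numbers are real, by conjugate symmetry. Since $\rho_{\beta,T}(TX)=T\rho_{\beta T,1}(X)$, a
change in the unit of time reduces every statement to the case $T=1$. In that case we work with the
\emph{phase}
$$\alpha_\beta(X)=\tfrac1\pi\Arg\EE\big(e^{(\beta+i\pi)X}\big),\qquad X\in\X_1,$$
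and we put $\alpha_{-\infty}=\essinf$ and $\alpha_\infty=\esssup$.

\begin{lemma}\label{phase}
For $\beta\in\Rb$ the map $\alpha_\beta$ is law invariant, additive and continuous for
$\|\cdot\|_\infty$ on $\X_1$, with $\essinf X\le\alpha_\beta(X)\le\esssup X$. For $X\in\X_1$ the
function $\beta\mapsto\alpha_\beta(X)$ is continuous and nondecreasing on $\Rb$, and
\begin{equation}\label{ray}
\rho_{\beta,1}(X)=\int_0^1\alpha_\beta(uX)\,\frac{du}{u}.
\end{equation}
\end{lemma}

\begin{proof}
The bounds follow from the convexity of a sector of opening less than $\pi$. If $X\perp Z$ and
$X+Z\in\X_1$, the two arguments therefore add up to less than $\pi$, which gives additivity. Law
invariance and continuity in $X$ are clear.

Let $\EE_\beta$ be the expectation for the density $e^{\beta X}/\EE(e^{\beta X})$, so that
$\pi\alpha_\beta(X)=\Arg\EE_\beta(e^{i\pi X})$. As $\beta\to\pm\infty$ the tilted law of $X$
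concentrates at the corresponding end of its support, whence the continuity on $\Rb$. If $X,X'$ are
independent with this tilted law, differentiating and then symmetrizing we get
$$\pi\,\frac{\partial}{\partial\beta}\alpha_\beta(X)
=\im\frac{\EE_\beta(Xe^{i\pi X})}{\EE_\beta(e^{i\pi X})}
=\frac{\EE_\beta\big((X-X')\sin\pi(X-X')\big)}{2\,|\EE_\beta(e^{i\pi X})|^2}\ge0.$$
Finally, $\rho^{ent}_z(X)$ is real for real $z$, so that
$\rho_{\beta,1}(X)=\frac1\pi\im\int_0^{\beta+i\pi}\rho^{ent}_z(X)\,dz$. The path $z=u(\beta+i\pi)$
gives \eqref{ray} for finite $\beta$. For $\beta=\pm\infty$ the formula is immediate.
\end{proof}

The integrand $\alpha_\beta(uX)/u$ lies in $[0,1]$. By dominated convergence $\rho_{\beta,1}(X)$ is
therefore continuous in $\beta\in\Rb$, and also in $X$.

\begin{proposition}\label{converse}
For every probability measure $\mu$ on $\Rb$, the map
$X\mapsto\int\rho_{\beta,T}(X)\,d\mu(\beta)$ belongs to $\Cons_T$.
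\end{proposition}

\begin{proof}
Take $T=1$. By Lemmas \ref{basic} and \ref{phase} it only remains to prove that $\rho_{\beta,1}$ is
monotone for finite $\beta$. By continuity we may restrict ourselves to variables
$X=\sum_jx_j\mathbf 1_{A_j}$ on a fixed finite partition with $p_j=\PP(A_j)>0$, and show that each
partial derivative
$$G(\beta)=\frac{\partial\rho_{\beta,1}(X)}{\partial x_j}=\frac1{2\pi}\int_{-\pi}^{\pi}q(\beta+iy)\,dy,
\qquad q(z)=\frac{p_je^{zx_j}}{\EE(e^{zX})},$$
is nonnegative. Since $q$ is holomorphic,
$$G'(\beta)=\frac{q(\beta+i\pi)-q(\beta-i\pi)}{2\pi i}
=\frac{|q(\beta+i\pi)|}{\pi}\,\sin\pi\big(x_j-\alpha_\beta(X)\big).$$
This has the sign of $x_j-\alpha_\beta(X)$, which is nonincreasing in $\beta$. Hence $G$ first
increases and then decreases, where either phase may be absent, and it is bounded below by the
smaller of its limits at $\pm\infty$. Each of these limits is $0$ or $p_j/\PP(X=x_j)$.
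\end{proof}

The effect of smearing is of third order in the width.

\begin{lemma}\label{cubic}
For $X\in\X_T$ and $\beta\in\Rb$ we have
$|\rho_{\beta,T}(X)-\rho^{ent}_\beta(X)|\le \pi^2w(X)^3/(18T^2)$.
\end{lemma}

\begin{proof}
We may assume that $T=1$ and that $\beta$ is finite. Let $\Lambda(\beta)=\ln\EE(e^{\beta X})$, so
that $\Lambda'(\beta)=\EE_\beta(X)$. The definition of the phase gives
$\EE_\beta\big(\sin\pi(X-\alpha_\beta(X))\big)=0$. From $|x-\sin x|\le|x|^3/6$ we get
$|\alpha_\beta(X)-\Lambda'(\beta)|\le\pi^2w(X)^3/6$. For the variable $uX$ this reads
$$|\alpha_\beta(uX)/u-\Lambda'(u\beta)|\le\pi^2u^2w(X)^3/6.$$
We integrate over $u\in(0,1)$ and use \eqref{ray} together with
$\int_0^1\Lambda'(u\beta)\,du=\rho_\beta^{ent}(X)$.
\end{proof}

\section{Characterizations of additive consistency}\label{characterization}

The representation is obtained in three stages. We first show that the risk of a lattice variable is
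the sum of a holomorphic function over the zeros of its generating polynomial. A contour integral
then expresses $\rho$ through its values on two-point lotteries. Finally, a stochastic dominance
between sums of two such lotteries produces a positive mixing measure.

\subsection{Lattice prospects}\label{lattice}

Throughout this subsection we fix $\rho\in\Cons_3$ and $t\in(0,1)$. Let $d\ge2$ be an integer, and
put $\varepsilon=t/d$ and $n=d+1$. We take $d$ large enough to have $(3n+1)\varepsilon<3$.

Let $\Pol$ be the set of nonzero polynomials of degree at most $3n$ with nonnegative coefficients.
For $k\le3n$ let $\Pol_k^+$ be the open convex cone of polynomials of degree $k$ all of whose $k+1$
coefficients are positive. Given $P\in\Pol$, let $N_P$ be an integer variable with generating
function $P/P(1)$, and set
$$r(P)=\rho(\varepsilon N_P)/\varepsilon.$$
By Lemma \ref{basic} we have $0\le r(P)\le\deg P$ and
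\begin{equation}\label{mult}
r(PQ)=r(P)+r(Q)\qquad\text{if }P,Q,PQ\in\Pol.
\end{equation}
We also recall that a polynomial $P\in\Pol$ of degree $k\ge1$ does not vanish at any $\zeta\ne0$ with
$|\Arg\zeta|<\pi/k$, because its terms then lie in a sector of opening less than $\pi$.

\begin{lemma}\label{lip}
For $k\le3n$ the map $r$ is locally Lipschitz on $\Pol_k^+$.
\end{lemma}

\begin{proof}
Let $U$ be uniform on $[0,1]$ and independent of $N_P$. Then $\varepsilon(N_P+U)\in\X_3$ and its risk
is $\varepsilon r(P)+\rho(\varepsilon U)$. Let $P,Q$ range over a small ball in $\Pol_k^+$. The
variables $N_P+U$ and $N_Q+U$ have densities on $[0,k+1]$ bounded below by some $c>0$, and their
distribution functions differ by at most $C\|P-Q\|$. Their quantile functions thus differ uniformly by
at most $(C/c)\|P-Q\|$. Law invariance and Lemma \ref{basic} yield $|r(P)-r(Q)|\le(C/c)\|P-Q\|$.
\end{proof}

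The next lemma is where the factor $3$ is needed.

\begin{lemma}\label{zeros}
There is a holomorphic function $F$ on $D=\{\zeta\ne0:|\Arg\zeta|>\pi/n\}$ such that
\begin{equation}\label{rootsum}
r(P)=\sum_{P(\zeta)=0}F(\zeta)
\end{equation}
for all $P\in\Pol$ with $\deg P\le d$ and $P(0)>0$, the zeros being counted with multiplicity.
Moreover $\re F$ is bounded on $\{\zeta\neq0:|\Arg\zeta|\ge\theta'\}$ for each $\theta'\in(\pi/n,\pi)$.
\end{lemma}

\begin{proof}
Write $Q_\zeta(x)=(x-\zeta)(x-\bar\zeta)$. For a nonzero real polynomial $R$ of degree at most $n-2$
define an open set and a continuous function on it by
$$U_R=\{\zeta\in D:\ Q_\zeta R\in\Pol^+_{2+\deg R}\},\qquad u_R(\zeta)=\tfrac12\,r(Q_\zeta R).$$

\emph{Step 1: the sets $U_R$ cover $D$.} The set $U_1$ is the open left half-plane. Let $\zeta\in D$
be nonreal. Consecutive vectors among $1,\zeta,\dots,\zeta^n$ turn by a fixed angle smaller than
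$\pi$, and the total angle exceeds $\pi$. These vectors therefore lie in no closed half-plane bounded
by a line through $0$, and the convex cone they generate is $\CC$. Write
$-\sum_{j=0}^n\zeta^j=\sum_{j=0}^na_j\zeta^j$ with $a_j\ge0$. The polynomial
$\sum_j(1+a_j)x^j\in\Pol_n^+$ vanishes at $\zeta$, so it has the form $Q_\zeta R$.

\emph{Step 2: $u_R$ is harmonic.} Let $\zeta\in U_R$, $\omega=e^{2\pi i/3}$, and let $\delta\in\CC$
be small. We have
$$\prod_{j=0}^2\big(Q_{\zeta+\omega^j\delta}R\big)
=\big((x-\zeta)^3-\delta^3\big)\big((x-\bar\zeta)^3-\bar\delta^3\big)R^3=(Q_\zeta R)^3+O(|\delta|^3).$$
The polynomial $(Q_\zeta R)^3$ has positive coefficients and degree at most $3n$. Hence \eqref{mult}
and Lemma \ref{lip} give
$$\sum_{j=0}^2u_R(\zeta+\omega^j\delta)=3u_R(\zeta)+O(|\delta|^3).$$
Averaging over $|\delta|=s$, we find that the mean of $u_R$ on the circle of radius $s$ about $\zeta$
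is $u_R(\zeta)+o(s^2)$. A continuous function with this property at every point is harmonic, by
Blaschke's classical criterion. (On a closed disc let $v$ be the Poisson integral of the boundary
values. For $\eta>0$ the functions $\pm(u_R-v)+\eta|\zeta|^2$ are strictly below their means on small
circles, so they attain their maxima on the boundary. Letting $\eta\to0$ gives $u_R=v$.)

\emph{Step 3: construction of $F$.} For $\zeta,\xi\in U_R\cap U_{S}$ we apply \eqref{mult} to
$(Q_\zeta R)(Q_\xi S)=(Q_\xi R)(Q_\zeta S)$, and see that $u_R-u_{S}$ is constant on $U_R\cap U_{S}$.
The holomorphic functions $2\,\partial u_R/\partial\zeta$ therefore define a single holomorphic
function on $D$. As $D$ is simply connected, this function has a primitive $F$ with $F(-1)=u_1(-1)$.
By construction $\re F-u_R$ is locally constant on $U_R$.

In particular $\re F=u_1$ on the left half-plane. Since $u_1(\bar\zeta)=u_1(\zeta)$, the holomorphic
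functions $F(\zeta)$ and $\overline{F(\bar\zeta)}$ have the same real part there. They agree at $-1$,
and hence on all of $D$. For real $\zeta<0$ we get
\begin{equation}\label{negative}
F(\zeta)=\tfrac12\,r\big((x-\zeta)^2\big)=r(x-\zeta)\in[0,1].
\end{equation}

\emph{Step 4: proof of \eqref{rootsum}.} The formula is trivial for constants, so let $1\le k\le d$.
The zeros of the polynomials under consideration lie in $D$, because $\pi/k>\pi/n$. The difference
$\Delta(P)$ between the two sides of \eqref{rootsum} is continuous on $\Pol_k^+$.

Suppose that $P\in\Pol_k^+$ has simple zeros. Every nearby polynomial is reached, without leaving
$\Pol_k^+$, by rescaling $P$ and then moving its conjugate pairs and its real zeros one at a time
within small discs and intervals. Rescaling does not affect $\Delta$. Replacing $Q_\zeta R$ by
$Q_\xi R$ changes $r$ by $2u_R(\xi)-2u_R(\zeta)=2\re F(\xi)-2\re F(\zeta)$. Replacing $(x-\zeta)R$ by
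$(x-\xi)R$, with $\zeta,\xi<0$, changes $r$ by $F(\xi)-F(\zeta)$. This follows from \eqref{mult} and
\eqref{negative} applied to $[(x-\xi)R](x-\zeta)=[(x-\zeta)R](x-\xi)$. Thus $\Delta$ is constant near
$P$.

The polynomial $P_0=\prod_{j=1}^k(x+j)$ has simple zeros, and $\Delta(P_0)=0$ by \eqref{negative}. On
the segment from $P_0$ to any $P\in\Pol_k^+$ the discriminant vanishes only finitely many times. By
continuity $\Delta=0$ on $\Pol_k^+$.

Finally, let $P\in\Pol$ have degree $k$ and $P(0)>0$, and put $S=1+x+\dots+x^k$. Then
$PS\in\Pol_{2k}^+$, so that $r(P+\eta S)=r((P+\eta S)S)-r(S)$ tends to $r(P)$ as $\eta\downarrow0$.
Since $P+\eta S\in\Pol_k^+$, formula \eqref{rootsum} passes to the limit.

\emph{Step 5: the bound.} Cover the arc $\{|\zeta|=1,\ |\Arg\zeta|\ge\theta'\}$ by finitely many open
discs, each contained in some $U_R$. If a disc $V$ lies in $U_R$ and $s>0$, then $sV$ lies in
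$U_{R(\cdot/s)}$. All the functions $u_R$ take values in $[0,n/2]$, so the oscillation of $\re F$ on
$sV$ is at most $n/2$. The dilated arc is connected and contains $-s$, where $F\in[0,1]$. This bounds
$\re F$ on it independently of $s$.
\end{proof}

We now eliminate the zeros. For $\beta\in\RR$ let $B_\beta$ be a Bernoulli variable with
$$\PP(B_\beta=1)=1/(1+e^\beta).$$
The function $\beta\mapsto\rho(tB_\beta)$ is nonincreasing with values in $[0,t]$. There is thus a
unique positive measure $\nu_t$ on $\Rb$, of total mass $t$, such that
\begin{equation}\label{nu}
\nu_t\big((\beta,\infty]\big)=\rho(tB_\beta)\quad\text{for all but countably many }\beta\in\RR.
\end{equation}

\begin{proposition}\label{twopoint}
For $\rho\in\Cons_3$, $t\in(0,1)$ and $X\in\X_1$ we have
\begin{equation}\label{argformula}
\rho(tX)=\int_{\Rb}\alpha_\beta(X)\,d\nu_t(\beta).
\end{equation}
\end{proposition}

\begin{proof}
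Assume first that $X=N_P/d$, where $P\in\Pol$ has degree $k\le d-1$ and $P(0)>0$. Put $\theta=\pi/d$
and
$$\Phi(z)=F(e^z),\qquad H(z)=\frac{e^zP'(e^z)}{P(e^z)}.$$
The function $\Phi$ is holomorphic for $\pi/n<\im z<2\pi-\pi/n$. By Lemma \ref{zeros} its real part
is bounded on a strip slightly wider than $\Sigma=\{\theta\le\im z\le2\pi-\theta\}$. The gradient
estimate for harmonic functions shows that $\Phi'$ is bounded on $\Sigma$, so that
$\Phi(z)=O(1+|z|)$ there.

The function $H$ is $2\pi i$-periodic and has no poles in $|\im z|\le\theta$, since $k<d$. Its poles
in $\Sigma$ are the logarithms of the zeros of $P$, and the residues are the multiplicities.
Moreover $H(z)=O(e^{\re z})$ as $\re z\to-\infty$, and $H(z)=k+O(e^{-\re z})$ as $\re z\to\infty$.

Take $A$ large and let $L_j=\{b+(2j-1)\theta i:|b|\le A\}$ for $j=1,\dots,d$. By \eqref{rootsum}, the
counterclockwise integral of $\Phi H$ around the rectangle between $L_1$ and $L_d$ equals
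$2\pi i\,r(P)$. For $j=1,\dots,d-1$ the integral of $\Phi(z)H(z-2j\theta i)$ around the rectangle
between $L_j$ and $L_{j+1}$ is zero. We subtract these $d-1$ integrals from the first one.

On the vertical sides the integrand becomes $\Phi(z)[H(z)-H(z-2j\theta i)]$, which is $O(Ae^{-A})$.
On every $L_j$, oriented from left to right, the factor multiplying $\Phi$ becomes
$$H(b+i\theta)-H(b-i\theta)=2i\,\im H(b+i\theta),$$
where for $j=d$ we have used periodicity. Letting $A\to\infty$ we obtain
$$r(P)=\frac1\pi\int_\RR\im H(b+i\theta)\,\sum_{j=1}^dF\big(e^{b+(2j-1)\theta i}\big)\,db.$$
The points $e^{b+(2j-1)\theta i}$ are the zeros of $x^d+e^{\beta}$, where $\beta=d\cdot b$. By
\eqref{rootsum} the sum equals $r(x^d+e^\beta)=\rho(tB_\beta)/\varepsilon$. On the other hand
$\pi\alpha_\beta(X)=\Arg P(e^{b+i\theta})$, whose derivative in $b$ is $\im H(b+i\theta)$. Therefore
$$\rho(tX)=\varepsilon\,r(P)=\int_\RR\rho(tB_\beta)\,\frac{\partial\alpha_\beta(X)}{\partial\beta}\,d\beta .$$
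As $\alpha_{-\infty}(X)=0$, Fubini's theorem and \eqref{nu} turn this into \eqref{argformula}.

Adding a constant $m$ to $X$ adds $tm$ to both sides of \eqref{argformula}. The formula therefore
holds for every $X$ with values in $\{0,\frac1d,\dots,\frac{d-1}d\}$. For a general $X\in\X_1$ we
apply it to $\lfloor dX\rfloor/d$ and let $d\to\infty$. The measure $\nu_t$ does not depend on $d$, so
we conclude by Lemmas \ref{basic} and \ref{phase} and dominated convergence.
\end{proof}

\subsection{Law invariant risk measures}\label{general}

We can now prove the main result. In \cite[Theorem 3.3]{CT} the risk measure is assumed to be a
rank-dependent expected utility on all of $L^\infty$. In \cite{MPST} its form is arbitrary, but its
domain still contains prospects of unlimited size. Here both assumptions are dropped.

\begin{theorem}\label{main}
Let $0<T<\infty$ and $M\ge3T$. For every $\rho\in\Cons_M$ there is a unique probability measure $\mu$
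on $\Rb$ such that
\begin{equation}\label{rep}
\rho(X)=\int_{\Rb}\rho_{\beta,T}(X)\,d\mu(\beta)\qquad\text{for all }X\in\X_T.
\end{equation}
\end{theorem}

\begin{proof}
After rescaling and restricting $\rho$ we may assume that $T=1$ and $M=3$.

We claim that $\nu_t-\nu_s$ is a positive measure for $0<s<t<1$. Take $\beta<\gamma$ and
$B_\beta\perp B_\gamma$, with success probabilities $p>q$. The variables $tB_\beta+sB_\gamma$ and
$sB_\beta+tB_\gamma$ take values in $\{0,s,t,s+t\}$, with equal masses at $0$ and equal masses at
$s+t$. Their masses at $t$ are $p(1-q)$ and $q(1-p)$ respectively. The first variable thus dominates
the second, and additivity gives
$$\rho(tB_\beta)-\rho(sB_\beta)\ge\rho(tB_\gamma)-\rho(sB_\gamma).$$
So $\beta\mapsto\rho(tB_\beta)-\rho(sB_\beta)$ is nonincreasing, and by Lemma \ref{basic} it takes
values in $[0,t-s]$. It is then, as in \eqref{nu}, the tail of a positive measure of mass $t-s$, which
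must be $\nu_t-\nu_s$. This proves the claim, and $\mu_{s,t}=(\nu_t-\nu_s)/(t-s)$ is a probability
measure.

Let $X\in\X_1$. We apply \eqref{argformula} to $uX$ and integrate against $du/u$ on $(0,1)$. By
\eqref{ray} this yields
$$\int_0^t\rho(vX)\,\frac{dv}v=\int_{\Rb}\rho_{\beta,1}(X)\,d\nu_t(\beta).$$
Subtracting the same identity for $s$, we get
$$\frac1{t-s}\int_s^t\rho(vX)\,\frac{dv}v=\int_{\Rb}\rho_{\beta,1}(X)\,d\mu_{s,t}(\beta).$$
Since $\Rb$ is compact, there are $s_j<t_j<1$ tending to $1$ such that $\mu_{s_j,t_j}$ converges
weakly to a probability measure $\mu$. Along this sequence the left side tends to $\rho(X)$, while
the integrand on the right is continuous in $\beta$. This proves \eqref{rep}.

For uniqueness, let $\mu$ satisfy \eqref{rep} and let $\gamma\in\RR$. For $0<t<1$, formula \eqref{ray}
gives $\rho_{\beta,1}(tB_\gamma)=\int_0^t\alpha_\beta(uB_\gamma)\,du/u$, and therefore
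\begin{equation}\label{deriv}
t\,\frac{d}{dt}\rho(tB_\gamma)=\int_{\Rb}\alpha_\beta(tB_\gamma)\,d\mu(\beta).
\end{equation}
As $t\uparrow1$, the phase $\alpha_\beta(tB_\gamma)=\frac1\pi\Arg(e^\gamma+e^{t(\beta+i\pi)})$ tends to
$1$ if $\beta>\gamma$ and to $0$ if $\beta<\gamma$. The same limits hold for $\beta=\pm\infty$.
Hence, whenever $\gamma$ is not an atom of $\mu$,
\begin{equation}\label{elicit}
\mu\big((\gamma,\infty]\big)=\lim_{t\uparrow1}\frac d{dt}\rho(tB_\gamma),
\end{equation}
and these values determine $\mu$.
\end{proof}

\noindent{\sc Remark.} By translation invariance, \eqref{rep} determines $\rho(X)$ for every
$X\in\X_M$ of width less than $T$. Together with Proposition \ref{converse}, the theorem also gives an
exact description of consistency for small risks: a map belongs to $\Cons_M$ for some $M>0$ if and
only if it has the form \eqref{rep} for some $T>0$.

\subsection{The factor three is optimal}\label{sharp}

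Step 2 of Lemma \ref{zeros} used three independent copies of a prospect in order to create a triple
zero. This reflects a real obstruction. With a shorter horizon the representation fails, and it does
so even on arbitrarily small prospects.

\begin{theorem}\label{three}
If $0<M<3T<\infty$, there exists $\rho\in\Cons_M$ which does not coincide with
$\int\rho_{\beta,T}\,d\mu(\beta)$ on $\X_\eta$ for any probability measure $\mu$ on $\Rb$ and any
$0<\eta\le\min\{M,T\}$.
\end{theorem}

\begin{proof}
Take $T=1$, choose $y$ with $\pi<y<3\pi/M$, and put $z_0=iy$. We shall perturb the mean by a
regularized version of $\ln|\EE(e^{z_0X})|$. Let $\Mgf$ be the set of functions $f_X(z)=\EE(e^{zX})$
with $0\le X\le M$. It is compact for locally uniform convergence, because the laws on $[0,M]$ form a
weakly compact set.

\emph{Step 1: no $f\in\Mgf$ vanishes to order three at $z_0$.} Otherwise the variable $V=y(X-M/2)$
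would satisfy $|V|<3\pi/2$ and $\EE(q(V)e^{iV})=0$ for all polynomials $q$ of degree at most $2$. On
$(-3\pi/2,3\pi/2)$ the function $(\pi^2/4-v^2)\cos v$ is nonnegative and vanishes only at $\pm\pi/2$.
Hence $|V|=\pi/2$ almost surely, which contradicts $\EE(V\sin V)=0$.

By compactness and Hurwitz's theorem there is $a>0$ such that every $f\in\Mgf$ has at most two zeros,
counted with multiplicity, in the disc $|z-z_0|<2a$. We let $\|f\|$ be the supremum of $|f|$ on this
disc.

\emph{Step 2: a Lipschitz additive functional.} Choose a smooth $\psi:\CC\to\RR$ with
$\psi(\zeta)=\ln|\zeta-z_0|$ for $|\zeta-z_0|\ge a$. Given $f\in\Mgf$ and $a'\in(a,2a)$, write
$f(z)=g(z)\prod_j(z-\zeta_j)$, where the $\zeta_j$ are the zeros of $f$ in $|z-z_0|<a'$, and set
$$S(f)=\ln|g(z_0)|+\sum_j\psi(\zeta_j).$$
By the choice of $\psi$ this does not depend on $a'$. We have $S(f_1f_2)=S(f_1)+S(f_2)$ when all three
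functions lie in $\Mgf$, and $S(f_m)=0$ for constants $m$.

We check that $S$ is Lipschitz near each $f^*\in\Mgf$. Choose $a'$ so that $f^*$ has no zeros on the
circle $\Gamma=\{|z-z_0|=a'\}$. For $f$ near $f^*$ the number of zeros inside $\Gamma$ is constant, and
the sums $\sum_j\zeta_j^k=\frac1{2\pi i}\oint_\Gamma z^kf'(z)/f(z)\,dz$, $k=1,2$, are Lipschitz in
$f$. So are the coefficients of $\prod_j(z-\zeta_j)$ and, by Cauchy's formula on $\Gamma$, the nonzero
number $g(z_0)$. This settles the cases of no zero and of one zero.

If there are two zeros, write them as $c\pm v$, where $c$ and $v^2$ are Lipschitz in $f$. The function
$\Psi(c,v)=\psi(c+v)+\psi(c-v)$ is smooth and even in $v$, so its gradient in $v$ is $O(|v|)$. Given
two values $v,v'$, choose their signs so that $|v-v'|\le|v+v'|$. Then $\max\{|v|,|v'|\}\le|v+v'|$,
whence
$$|\Psi(c,v)-\Psi(c,v')|=O(|v+v'|\,|v-v'|)=O(|v^2-v'^2|).$$
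Thus $S$ is locally Lipschitz on the compact space $\Mgf$, and hence Lipschitz. Since
$\|f_X-f_Y\|=O(\EE|X-Y|)$, there is $C>0$ with $|S(f_X)-S(f_Y)|\le C\,\EE|X-Y|$. It follows that
$$\rho(X)=\EE(X)+S(f_X)/C$$
is monotone. It is also law invariant and additive, with $\rho(m)=m$. Therefore $\rho\in\Cons_M$.

\emph{Step 3: $\rho$ has no representation.} Consider the fair coin $B_0$. For small $t$ the function
$(1+e^{tz})/2$ has no zeros in $|z-z_0|<2a$, so that $\rho(tB_0)=t/2+C^{-1}\ln\cos(yt/2)$. For
$0<t<1$ we also have
$$\alpha_\beta(tB_0)=\frac t2+\frac1\pi\arctan\Big(\tanh\frac{\beta t}2\,\tan\frac{\pi t}2\Big),$$
with $\tanh(\pm\infty)=\pm1$. If $\rho$ were represented by $\mu$ on some $\X_\eta$, then \eqref{deriv}
would hold for small $t$, that is,
$$\int_{\Rb}\arctan\Big(\tanh\frac{\beta t}2\,\tan\frac{\pi t}2\Big)\,d\mu(\beta)
=-\frac{\pi yt}{2C}\,\tan\frac{yt}2 .$$
The left side is bounded by $\pi/2$ and is real analytic on $(0,1)$. Indeed, for $t$ in a small
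complex disc about a point of $(0,1)$, the number $\tanh(\beta t/2)$ stays close to $[-1,1]$ uniformly
in $\beta$, so the integrands are holomorphic and uniformly bounded on that disc. The identity then
extends to all $t\in(0,\pi/y)\subset(0,1)$. This is absurd, since the right side is unbounded on that
interval.
\end{proof}

\subsection{Distance to the entropic mixtures}\label{dist}

We return to the mixtures \eqref{mix} with real indices. We saw in \S\ref{examples} that they do not
exhaust $\Cons_M$ for any finite $M$. The next result determines by how much they can fail, at all
scales at once.

\begin{theorem}\label{distance}
Let $0<M<\infty$. For every $\rho\in\Cons_M$ there is a probability measure $\mu$ on $\Rb$ such that
\begin{equation}\label{bound}
|\rho(X)-\rho^{ent}_\mu(X)|\le\frac{9\,w(X)^3}{M^2}\qquad\text{for all }X\in\X_M.
\end{equation}
On the other hand, for every $\mu$ and every $w\in(0,2M/3)$ there is $X\in\X_M$ of width $w$ with
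$|\rho^{sk}(X)-\rho^{ent}_\mu(X)|\ge w^3/(32M^2)$.
\end{theorem}

\begin{proof}
Take the measure $\mu$ of Theorem \ref{main} for $T=M/3$. If $w(X)<T$ we may translate $X$ into
$\X_T$, and Lemma \ref{cubic} gives \eqref{bound} with $\pi^2/2$ in place of $9$. If $w(X)\ge T$, both
risks lie between $\essinf X$ and $\esssup X$, so they differ by at most $w(X)\le9w(X)^3/M^2$.

For the lower bound we use \eqref{gap} with $\varepsilon=w/2$. The two prospects there have width $w$,
and the values of $\rho^{sk}-\rho^{ent}_\mu$ on them differ by at least $w^3/(16M^2)$.
\end{proof}

\noindent{\sc Remark.} If $\rho\in\Cons_\infty$, then \eqref{bound} holds for each finite $M$ with some
measure $\mu_M$. As $\beta\mapsto\rho^{ent}_\beta(X)$ is continuous on $\Rb$, any weak limit point
$\mu$ of $\mu_M$ as $M\to\infty$ satisfies $\rho=\rho^{ent}_\mu$. By translation this is the
representation \eqref{mix} of \cite{MPST}.

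\subsection{Rank-dependent expected utilities}\label{rank}

Let $c:[0,M)\to\RR$ be continuous and strictly increasing, normalized by $c(0)=0$. Let
$h:[0,1]\to[0,1]$ be continuous and nondecreasing, with $h(0)=0$ and $h(1)=1$. On $\X_M$ they define
the rank-dependent expected utility
$$\rho^h_c(X)=c^{-1}\Big(\int_0^\infty h\big(\PP(c(X)>x)\big)\,dx\Big).$$
Within this class a finite horizon creates no new examples. The proof uses the same Bernoulli tests
as \cite[Theorem 3.3]{CT}. We only have to solve the resulting equations on an interval.

\begin{theorem}\label{rdu}
Let $M>0$. If $\rho^h_c$ is additive consistent on $\X_M$, then $h$ is the identity and
$\rho^h_c=\rho^{ent}_\beta$ on all of $\X_M$ for some $\beta\in\RR$.
\end{theorem}

\begin{proof}
The map $\rho=\rho^h_c$ is monotone and law invariant, with $\rho(m)=m$. Consistency applied to $X$ and
the constant $\rho(X)$ gives translation invariance, so $\rho\in\Cons_M$.

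Let $I_p$ be a Bernoulli variable with mean $p$, and let $z,m>0$ with $z+m<M$. As $p$ varies,
$x=\rho(zI_p)=c^{-1}(h(p)c(z))$ covers $[0,z]$. The equality $\rho(zI_p+m)=x+m$ reads
$$c(x+m)-c(m)=\frac{c(x)}{c(z)}\,\big[c(z+m)-c(m)\big].$$
Hence $c(x+m)=c(m)+k(m)c(x)$ for all $x,m>0$ with $x+m<M$, for some $k(m)>0$. Exchanging $x$ and $m$
gives $(k(m)-1)/c(m)=(k(x)-1)/c(x)$. Any two points of $(0,M)$ can be compared with a common small
$x$, so this quotient is a constant $\lambda$, and
$$c(x+m)=c(x)+c(m)+\lambda\,c(x)c(m).$$
If $\lambda=0$, then $c$ is continuous and additive on an interval, hence linear. Otherwise the same
applies to $\ln k=\ln(1+\lambda c)$, so $c(x)=(e^{\beta x}-1)/\lambda$ with $\beta\ne0$.

Now apply additivity to $zI_p+zI_q$, with independent summands and $0<2z<M$. For linear $c$ we get
\begin{equation}\label{hosszu}
h(p+q-pq)+h(pq)=h(p)+h(q).
\end{equation}
For exponential $c$ we get, with $s=e^{\beta z}-1$,
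$$1+s\,h(p+q-pq)+(s+s^2)\,h(pq)=\big(1+s\,h(p)\big)\big(1+s\,h(q)\big).$$
Since $s$ ranges over an interval, the coefficients of $s$ agree, which is again \eqref{hosszu}.

Taking $q=p$, the function $g(p)=h(p)-p$ satisfies $g(2p-p^2)+g(p^2)=2g(p)$ and vanishes at $0$ and
$1$. If it had a positive maximum, this equation would fail at its smallest maximizer. The same
argument applies to $-g$, so $g=0$.
\end{proof}

\section{A remark on route choice}\label{routing}

Consider a network with independent link times $\tau_a\ge0$, and suppose that the time
$T_p=\sum_{a\in p}\tau_a$ of every available path $p$ lies in $\X_M$. A driver with $\rho\in\Cons_M$
minimizes the sum of the link weights $\rho(\tau_a)$, as in \cite{CT}. Suppose also that every link
time has width at most $L$.

If $L<M/3$, Theorem \ref{main} gives all these weights exactly. It therefore gives the risk of every
path, including those whose width exceeds $M/3$. Moreover, by \eqref{elicit} the measure $\mu$ is
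determined by the driver's certainty equivalents for a single possible delay, whose length is close
to $M/3$ and whose probability varies.

An analyst may prefer to use the ordinary mixture $\rho^{ent}_\mu$. The widths along a path add up to
less than $M$, so applying \eqref{bound} link by link we obtain
$$|\rho(T_p)-\rho^{ent}_\mu(T_p)|\le\frac9{M^2}\sum_{a\in p}w(\tau_a)^3\le\frac{9L^2}{M}.$$
A path that is optimal for the mixture is thus within $18L^2/M$ of the driver's optimum, whatever the
number of links.

\section{Related work}\label{related}

The link between additivity and exponential utility goes back at least to Gerber \cite{Gerber}. For
rank-dependent utilities it was established under smoothness assumptions by Luan, by Heilpern and by
Goovaerts \emph{et al.}, and without them by Cominetti and Torrico. We refer to \cite{CT} for this
history. Entropic mixtures were characterized by Goovaerts, Kaas, Laeven and Tang \cite{GKLT}, who
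assumed that $\rho$ respects any ranking on which all entropic risk measures agree. Mu, Pomatto,
Strack and Tamuz \cite{MPST} proved that this unanimity condition follows from monotonicity and
additivity, and theirs is the closest result to ours. Inequalities \eqref{gap} show that the
implication breaks down under every finite horizon.

The representation of \cite{MPST} has been carried over to nonnegative variables, integer variables
and variables with all exponential moments in that same paper, to lotteries with rational
probabilities by Sandomirskiy, Sung, Tamuz and Wincelberg \cite{SSTW}, and to random vectors by
Whitmeyer \cite{W1}. Whitmeyer \cite{W2} also treats additive statistics that are monotone for the
convex order. All these domains are closed under independent sums, whereas $\X_M$ is not when $M$ is
finite.

Viewing lattice laws as polynomials with nonnegative coefficients is classical. Sandomirskiy and Tamuz
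\cite{ST} use this viewpoint to study maps that commute with convolution, and Bergweiler and Eremenko
\cite{BE} describe the possible distributions of the zeros. The zero-free sector and the mean value
criterion used in \S\ref{lattice} are classical as well, and \eqref{hosszu} is known as Hossz\'u's
equation. To our knowledge, the harmonicity argument of Lemma \ref{zeros} and the representation by
smeared entropic risk measures have not appeared before.

Some questions remain. We have assumed law invariance throughout. We have not determined which of the
mixtures \eqref{rep} extend from $\X_T$ to a member of $\Cons_{3T}$. For a general prospect of width
at least $M/3$ we have no exact formula, and \eqref{bound} gives only the trivial estimate there.
Finally, the constants $9$ and $1/32$ in Theorem \ref{distance} have not been optimized.

\begin{thebibliography}{9}

\bibitem{BE} W. Bergweiler and A. Eremenko, Distribution of zeros of polynomials with positive
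coefficients, arXiv:1409.4640 (2014).

\bibitem{CT} R. Cominetti and A. Torrico, Additive consistency of risk measures and its application to
risk-averse routing in networks, arXiv:1312.4193 (2013).

\bibitem{Gerber} H. U. Gerber, On additive premium calculation principles, \emph{ASTIN Bulletin} 7
(1974), 215--222.

\bibitem{GKLT} M. J. Goovaerts, R. Kaas, R. J. A. Laeven and Q. Tang, A comonotonic image of
independence for additive risk measures, \emph{Insurance: Mathematics and Economics} 35 (2004),
581--594.

\bibitem{MPST} X. Mu, L. Pomatto, P. Strack and O. Tamuz, Monotone additive statistics,
\emph{Econometrica} 92 (2024), 995--1031; arXiv:2102.00618.

\bibitem{SSTW} F. Sandomirskiy, P. H. Sung, O. Tamuz and B. Wincelberg, Monotonicity and bracketing in
games, arXiv:2502.11243 (2025).

\bibitem{ST} F. Sandomirskiy and O. Tamuz, On the origin of the Boltzmann distribution,
arXiv:2307.11372 (2023).

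\bibitem{W1} M. Whitmeyer, Multidimensional risk made easy, arXiv:2607.01229 (2026).

\bibitem{W2} M. Whitmeyer, Two moments for risk-monotone additive statistics, arXiv:2608.10883 (2026).

\end{thebibliography}

\end{document}
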